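# Purely resistive mixtures of three materials with distinct Maxwell–Wagner times

Claude

*Autonomous unpublished manuscript*

## Abstract

Current-source density analysis treats tissue as a medium whose conductivity does not depend on frequency. A mixture of materials with different Maxwell–Wagner times $\tau=\varepsilon/\sigma$ is expected to violate this assumption. We ask whether geometry can cancel the frequency dependence exactly, for every direction of the applied field. We consider periodic mixtures of isotropic, non-dispersive phases with pairwise distinct times, in the quasistatic approximation. Cancellation is impossible in the plane and for two phases. It is possible for three phases in space. Order the phases by their times and write their admittances as $\gamma_2=a\gamma_1+b\gamma_3$. If $a+b$ is below a universal constant, there is a mixture whose macroscopic conductivity and permittivity are isotropic and exactly independent of frequency. This is an open condition on the materials. The geometry has infinitely many length scales, and in any such geometry the three phases must meet on a set of positive capacity. No cancellation occurs when $a+b$ is close to 1, in a sense made explicit. The other values of $a+b$ are left open.

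## I. INTRODUCTION

The standard current-source density (CSD) method uses a constant conductivity to convert extracellular potentials into sources. Bédard and Destexhe [1] generalized it to a mean-field theory in which tissue has a macroscopic admittance $\sigma_\omega+i\omega\varepsilon_\omega$. They regard the purely resistive case as singular, and argue that microscopic heterogeneity forces the macroscopic conductivity to vary with frequency (see also [2]).

The mechanism is the Maxwell–Wagner effect, which appears as a memory term in homogenization [3]. Two layers in series, with admittances $\gamma_k=\sigma_k+i\omega\varepsilon_k$, give

$$\frac1\Gamma=\frac{\theta}{\gamma_1}+\frac{1-\theta}{\gamma_2}.\tag{1}$$

The conductivity $\operatorname{Re}\Gamma$ is constant only if the times $\tau_k=\varepsilon_k/\sigma_k$ agree. However, Eq. (1) describes only one geometry. Can materials whose times are *all different* be arranged so that the effect cancels?

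In the present paper, we show that they can. Take three phases $g_k=(\sigma_k,\varepsilon_k)$ with positive entries and $\tau_1<\tau_2<\tau_3$. There are unique $a,b>0$ with

$$g_2=a\,g_1+b\,g_3,\qquad\text{and we set}\quad K=a+b.\tag{2}$$

**Theorem 1.** *There is a universal constant $C_*>1$ with the following property. Suppose that $K\le C_*^{-2}$. Let $A$ be any symmetric $3\times3$ matrix with eigenvalues in $[C_*,\,1/(C_*K)]$. Then the unit cube has a measurable partition into the three phases, each of positive volume, whose periodic extension has macroscopic admittance*

$$\Gamma(\omega)=(\sigma_2+i\omega\varepsilon_2)\,A\qquad\text{for all }\omega.\tag{3}$$

*For every applied field, the microscopic electric field is independent of $\omega$.*

One may take $A$ scalar. Since $K\le\sigma_2/\sigma_1+\varepsilon_2/\varepsilon_3$, it suffices that phase 1 be a much better conductor than phase 2, and phase 3 a much better dielectric. No equality between material constants is required.

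The closest earlier constructions concern a single coefficient. Coated ellipsoids [4,5] leave uniform fields undisturbed, but their equivalent conductivity is dispersive when the two times differ. Briane, Milton and Treibergs [6] asked which fields solve some conductivity equation, whereas here the same fields must solve two. Ref. [7] replaces a tensor conductivity by a scalar one, with values in an interval, while preserving two solutions exactly. It also uses, near tori, solutions that vanish at finite distance, an idea due to Pliś and Miller [8,9]. We use both ideas. Our mixing step is related to the counterexamples to the chain rule for the divergence in [10]. To our knowledge, no purely resistive mixture of phases with pairwise distinct times has been given before.

Section II gives a criterion for resistive behavior and the cases where it cannot hold. Section III proves Theorem 1. Technical derivations are in the Appendix.

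## II. GENERAL THEORY

### A. Definitions and scales

We represent the reference volume by the periodic unit cell in dimension $d=2$ or $3$, and denote averages by $\langle\cdot\rangle$. The microscopic parameters $\sigma,\varepsilon$ are positive scalars, independent of frequency. In a *mixture*, the measurable function $(\sigma,\varepsilon)$ takes finitely many values, each on a set of positive volume.

For $e\in\mathbb R^d$, let $u_\omega$ be $e\cdot x$ plus a periodic $H^1$ function, with

$$\nabla\cdot\big((\sigma+i\omega\varepsilon)\nabla u_\omega\big)=0,\qquad \Gamma(\omega)e=\langle(\sigma+i\omega\varepsilon)\nabla u_\omega\rangle.\tag{4}$$

The medium is *purely resistive* if $\operatorname{Re}\Gamma$ is independent of $\omega$. Matrix inequalities are meant as quadratic forms, with scalars standing for multiples of $I$.

### B. A criterion for resistive behavior

Testing Eq. (4) with $\bar u_\omega-e\cdot x$ gives $\operatorname{Re}\,e\cdot\Gamma e=\langle\sigma|\nabla u_\omega|^2\rangle$. The equation for $u_0$ then yields

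$$e\cdot\big(\operatorname{Re}\Gamma(\omega)-\Gamma(0)\big)e=\langle\sigma|\nabla u_\omega-\nabla u_0|^2\rangle.\tag{5}$$

Let $u_1,\dots,u_d$ be the static potentials for the coordinate directions. By Eq. (5), the medium is purely resistive if and only if

$$\nabla\cdot(\sigma\nabla u_i)=\nabla\cdot(\varepsilon\nabla u_i)=0,\qquad i=1,\dots,d.\tag{6}$$

In that case $\Gamma=\sigma^*+i\omega\varepsilon^*$, with constant symmetric positive matrices $\sigma^*,\varepsilon^*$.

### C. Cases where dispersion is unavoidable

The *junction set* consists of the points whose every neighborhood meets at least three phases in positive volume. It is closed. It has zero capacity if the smooth periodic functions vanishing near it are dense in $H^1$. This holds for finitely many smooth curves in space.

**Theorem 2.** *A mixture of at least two phases with pairwise distinct times is not purely resistive in any of the following cases:*

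*(a) $d=2$;*

*(b) the junction set has zero capacity, in particular if there are only two phases;*

*(c) there are three phases and*

$$\frac{|K-1|}{\sqrt{\min(1,K)}}<\frac{\min(a,b)}{\max(a,b)}.\tag{7}$$

*Proof.* Assume Eq. (6).

(a) Choose a real $t$ with $\det(\varepsilon^*-t\sigma^*)=0$. The two fields $(\varepsilon-t\sigma)\nabla u_i$ are divergence-free, so the mean of their determinant is the determinant of their means:

$$\langle(\varepsilon-t\sigma)^2\det(\nabla u_1,\nabla u_2)\rangle=0.$$

Alessandrini and Nesi [11] proved that $\det(\nabla u_1,\nabla u_2)>0$ almost everywhere, for every bounded, uniformly positive, periodic planar conductivity. Hence $\varepsilon/\sigma=t$ throughout, a contradiction.

(b) Near a point outside the junction set, at most two phases occur. Their times differ, so a linear combination of $\sigma$ and $\varepsilon$ equals 1 there, and $\nabla^2u_i=0$. By zero capacity, $u_i$ is harmonic everywhere. Thus $\nabla u_i=e_i$, and Eq. (6) makes $\sigma$ and $\varepsilon$ constant.

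(c) Let $\chi_k$ be the indicator of phase $k$, and $\theta_k=\langle\chi_k\rangle$. By Eq. (2), both $\chi_1+a\chi_2$ and $b\chi_2+\chi_3$ are linear combinations of $\sigma$ and $\varepsilon$. So Eq. (6) also holds for the coefficients

$$h=1+(K-1)\chi_2,\qquad \mu=b\chi_1-a\chi_3.$$

Let $\Pi$ be the orthogonal projection onto gradients of periodic functions. Parseval's identity gives $\sum_i\|\Pi(fe_i)\|^2=\operatorname{var}f$. Write $u_i=x_i+v_i$ and $W=\sum_i\langle h|\nabla v_i|^2\rangle$. Then $W=-\sum_i\langle\Pi(he_i)\cdot\nabla v_i\rangle$, so

$$W\le\frac{\operatorname{var}h}{\min(1,K)}=\frac{(K-1)^2\theta_2(1-\theta_2)}{\min(1,K)}.$$

On the other hand, $\Pi(\mu e_i)=-\Pi(\mu\nabla v_i)$, so

$$\min(a,b)^2\,\theta_2(1-\theta_2)\le\operatorname{var}\mu\le\max(a,b)^2\,W.$$

These bounds contradict Eq. (7). ∎

## III. APPLICATION TO THREE-PHASE MEDIA IN SPACE

We first solve Eq. (6) for a single applied field. We then pass to two and three fields by means of conducting rings, inside which one potential vanishes identically.

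Choose units in which $g_2=(1,1)$. Let $\Delta$ be the open triangle with vertices $g_1,g_2,g_3$. For $K<1$, Eq. (2) gives

$$(s,s)\in\Delta\qquad\text{for }1<s<1/K.\tag{8}$$

### A. Exact replacements

A *state* on a bounded open set $O$ consists of two bounded, uniformly positive, symmetric tensor fields $S,P$, and of at most three potentials $u_i\in H^1(O)$ with $\nabla\cdot S\nabla u_i=\nabla\cdot P\nabla u_i=0$. If $S=P=A$, we write it as $(A,U)$ with $U=(u_i)$.

- The state is *uniform* if $S=P=A$ is constant and the potentials are affine with independent gradients.
- It is *pure* if $(S,P)$ equals one of the three phases almost everywhere.

A second state *replaces* the first if $u_i'-u_i\in H^1_0(O)$ and

$$\int_O(S'\nabla u_i'-S\nabla u_i)\cdot\nabla\phi=\int_O(P'\nabla u_i'-P\nabla u_i)\cdot\nabla\phi=0\quad\text{for all }\phi\in H^1(O).\tag{9}$$

Replacements can be composed, and a replacement on an open subset is also one on $O$. They conserve the energies $\int S\nabla u_i\cdot\nabla u_i$.

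This gives a *limit principle*. Consider successive replacements with common ellipticity bounds, in which almost every point is changed only finitely often. The gradients are bounded in $L^2$, so their pointwise limits are weak limits, and the limit state is again a replacement.

In particular, countably many replacements with common bounds can be made on disjoint sets. By Vitali's covering theorem, a replacement of a uniform state on one ellipsoid gives one on every bounded open set.

**Lemma 1.** *Let $\mathcal O$ be an open set of symmetric matrices with common ellipticity bounds. Let $(A,U)$ be a state with three potentials. Suppose that on an open subset of full measure it is smooth, with $A\in\mathcal O$ and $\det DU\ne0$. Then it has a replacement that is uniform, with tensor in $\mathcal O$, on each of a family of disjoint balls covering almost all of $O$.*

The proof is in Appendix 1.

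**Lemma 2.** *Let $2\le A\le s/4$. A uniform state with tensor $A$ has a replacement made of phase 2 and of disjoint ellipsoids carrying uniform states with tensor $sI$. The ellipsoids fill a volume fraction at most $f_s<1$, which depends only on $s$.*

*Proof.* We use the classical result on confocal ellipsoids ([4], Sec. 7.8; [5]). Let $0<f<1$, and let $D$ be positive definite with trace 1. Then there is a coated ellipsoid, with core conductivity $s$, coating conductivity 1 and core fraction $f$, that replaces the uniform states whose tensor is given by

$$f(A-I)^{-1}=(s-1)^{-1}I+(1-f)D.$$

The field in its core is constant and is an invertible linear function of the applied field.

Given $A$, put $T=\operatorname{tr}(A-I)^{-1}\in[12/(s-4),\,3]$. The condition $\operatorname{tr}D=1$ gives $f=(1+3/(s-1))/(1+T)$, so $1/4\le f\le f_s<1$. Finally, $f(A-I)^{-1}\ge1/(s-4)$ shows that $D>0$. ∎

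### B. One applied field

**Lemma 3.** *If $1<s<1/K$, a uniform state with tensor $sI$ and one potential has a pure replacement.*

*Proof.* Consider triples $z=(E,J,D)\in\mathbb R^9$ of field, current and displacement. Call two triples *compatible* if their difference satisfies

$$\delta E\cdot\delta J=\delta E\cdot\delta D=0.$$

In three dimensions there is then a unit vector $n$ with $\delta E\parallel n$ and $\delta J,\delta D\perp n$, even when $\delta E=0$. Write $E$ as a gradient and $J,D$ as curls. Compatible triples then arise from rank-one connected gradients of the seven scalar potentials.

We use the basic lamination lemma ([12], Lemma 3.1). It concerns an affine map whose gradient lies between two rank-one connected matrices. Such a map has the same boundary values as a Lipschitz, countably piecewise affine map whose gradient is, almost everywhere, as close as desired to one of those two matrices.

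Hence, if $z$ is a convex combination of two compatible triples, it can be exchanged for a piecewise constant field with values near those triples. The exchange preserves the boundary potential, the boundary fluxes in the sense of Eq. (9), the mean of $z$, and $\int E\cdot J$. Compatibility depends only on differences, so the same is true for any finite tree of such splittings.

For $g=(\sigma,\varepsilon)\in\Delta$ and $E\neq0$, put $Z(g,E)=(E,\sigma E,\varepsilon E)$. Let $\mathcal L$ be the set of triples that split, by a finite tree, into triples of this form. We claim that $\mathcal L$ contains a neighborhood of each $Z(g,E_0)$.

Put $\tau=\varepsilon/\sigma$. Fix $t>0$ so small that the four points $(\sigma\pm t)(1,\tau\pm t)$ lie in $\Delta$. Any triple $(E,J,D)$ is the midpoint of the compatible triples

$$\big(E,\;J_\pm,\;(\tau\pm t)J_\pm\big),\qquad J_\pm=J\pm(D-\tau J)/t.$$

It remains to split a triple $(E,J,\tau'J)$ with $\tau'=\tau\pm t$ and $(E,J)$ close to $(E_0,\sigma E_0)$. Put

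$$\sigma_\pm=\sigma\pm t,\qquad p=\frac{J-\sigma_-E}{2t},\qquad q=\frac{\sigma_+E-J}{2t}.$$

The triple is the mean, with weights $\theta$ and $1-\theta$, of $Z(\sigma_+(1,\tau'),\,p/\theta)$ and $Z(\sigma_-(1,\tau'),\,q/(1-\theta))$. These are compatible when $k=(1-\theta)/\theta$ solves

$$(kp-q)\cdot(\sigma_+kp-\sigma_-q)=0.$$

At $p=q=E_0/2$ this quadratic has two simple positive roots. It therefore has a positive root nearby, which proves the claim.

Each $Z(g,E)$ splits further, at fixed $E$, into triples $Z(g',E)$ with $g'\in\Delta$ as close to the vertices as we wish. By Eq. (8), the initial triple belongs to $\mathcal L$. We can thus construct successive piecewise constant refinements $z_n$ with values in $\mathcal L$. Each value of $z_n$ is within $2^{-n}$ of some $Z(g',E')$, with $g'$ within $2^{-n}$ of a vertex.

These values satisfy $|z_n|^2\le C(E_n\cdot J_n+1)$. So $(z_n)$ is a martingale bounded in $L^2$, and it converges almost everywhere and in $L^2$. At almost every point, the limit satisfies $(J,D)=(\sigma_kE,\varepsilon_kE)$ for some $k$. We assign the point to the first such phase. ∎

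### C. A ring that removes one potential

The following element is constructed in Appendices 2 and 3. It is a highly conducting ring, wrapped in a sheath that excludes the potential of the axial field.

**Lemma 4.** *There are constants $\lambda>1$ and $\eta,k_0,\Lambda>0$ with*

$$\kappa:=\tfrac12(1+\eta)(1+1/\lambda)<1,\tag{10}$$

*a ball containing a solid torus $R$, and a replacement $(\hat A,\hat U)$ of the uniform state $(\operatorname{diag}(\lambda,\lambda,1),\,x)$ on this ball, such that:*

*(i) in $R$, $\hat A=\Lambda I$ and $\hat u_3=0$;*

*(ii) outside $R$, $k_0<\hat A<1+\eta$, and the state is smooth with $\det D\hat U\ne0$ on an open subset of full measure.*

Linear changes of variables adapt this element to any tensor.

**Lemma 5.** *There is a universal $c\in(0,1)$ with the following property. Every uniform state with tensor $A$ and $m\in\{2,3\}$ potentials has a replacement made, up to a null set, of disjoint balls. On each ball the potentials are affine, and the tensor $A'$ is constant with $cA<A'<A/c$. Each ball is of one of two kinds:*

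*(I) the state is uniform and $\operatorname{tr}A'<\kappa\operatorname{tr}A$;*

*(II) the gradients span a space of dimension at most $m-1$.*

*Proof.* Since $m\ge2$, the span of the gradients contains a vector $e\ne0$ in the plane of the two lowest eigenvectors of $A$. For this vector, $|Ae|^2/(e\cdot Ae)\le\frac12\operatorname{tr}A$. Choose a rotation $Q$ with $Qe_3\parallel A^{1/2}e$, and put

$$M=A^{1/2}Q\operatorname{diag}(\lambda,\lambda,1)^{-1/2}.$$

Change variables by $x=M\hat x$ in Lemma 4, so that the tensor becomes $M\hat AM^T$. Linear combinations of the three potentials then replace our state on an ellipsoid. The combination replacing $e\cdot x$ vanishes in $MR$. Moreover,

$$MM^T=\frac A\lambda+\Big(1-\frac1\lambda\Big)\frac{Ae\otimes Ae}{e\cdot Ae}.$$

Thus $A/\lambda\le MM^T\le A$ and $(1+\eta)\operatorname{tr}MM^T\le\kappa\operatorname{tr}A$. Outside $MR$, Lemma 1 applied to all three potentials gives balls of kind (I).

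In $MR$ the tensor is constant. Modulo constants, our $m$ potentials span there a space of dimension at most $m-1\le2$. A basis of this space has independent gradients at some point. Indeed, if two nonconstant solutions have parallel gradients everywhere, then locally $v=F(u)$. The equation forces $F''=0$, and the affine relation extends by analyticity.

Complete this basis by linear functions to a triple whose Jacobian is nonzero at that point, and hence almost everywhere. Lemma 1 now gives balls of kind (II). ∎

### D. Three applied fields

We prove the following statement by induction on $m\le3$, with universal constants $C_m$.

**(P$_m$)** *A uniform state with at most $m$ potentials and $C_m\le A\le1/(C_mK)$ has a pure replacement.*

For $m=1$, take $C_1=8$. Apply Lemma 2 with $s=1/(2K)$, and then Lemma 3 in the cores.

Now let $m\in\{2,3\}$. Fix $n$ with $3\kappa^n\le1/4$, and set

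$$C_m=12\,c^{-n}C_{m-1},\qquad s=\frac4{C_mK}.$$

If the range in (P$_m$) is not empty, then $s\ge4C_m$. Therefore

$$c^ns\ge C_{m-1}\ge2,\qquad \frac{3s}c\le\frac1{C_{m-1}K}.\tag{11}$$

By Lemma 2, we may start from a uniform state with tensor $sI$. One *cycle* consists of three operations.

1. Apply Lemma 5. Apply it again in every ball of kind (I), and continue for $n$ rounds in all.
2. Each ball of kind (II) produced in these rounds has $c^ns\le A'\le3s/c$. By Eq. (11) and (P$_{m-1}$), it has a pure replacement. Here we replace a maximal independent set of potentials, and the others follow by their affine relations.
3. The remaining balls have $2\le A'\le3\kappa^ns\le s/4$. Apply Lemma 2 to them.

After one cycle, the state is pure except on ellipsoids filling a fraction at most $f_s<1$. These again carry uniform states with tensor $sI$, so we repeat the cycle in them. Almost every point becomes pure after finitely many cycles, and all tensors have common ellipticity bounds. The limit principle proves (P$_m$).

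*Proof of Theorem 1.* Take $C_*=C_3$ and apply (P$_3$) to $(A,x)$ on the unit cube. The functions $u_i-x_i$ vanish on its boundary and extend periodically. By Eq. (9), the potentials satisfy Eq. (6), and

$$\langle\sigma\nabla u_i\rangle=\langle\varepsilon\nabla u_i\rangle=Ae_i.$$

Restoring units gives Eq. (3). No single phase has this admittance, and Theorem 2(b) excludes two phases. So all three have positive volume. ∎

### E. Comparison between the different cases

Table I summarizes the results.

| Dimension | Phases or geometry | Purely resistive mixture |
|---|---|---|
| 2 | two or more phases | impossible |
| 3 | two phases | impossible |
| 3 | junction set of zero capacity | impossible |
| 3 | three phases satisfying Eq. (7) | impossible |
| 3 | three phases with $K\le C_*^{-2}$ | exists, and can be isotropic |
| 3 | other triples | not decided here |

*Table I. Mixtures of isotropic phases with pairwise distinct Maxwell–Wagner times.*

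## IV. DISCUSSION

We have shown that distinct Maxwell–Wagner times do not by themselves force dispersion. With $A$ scalar, the medium of Theorem 1 has exactly the macroscopic admittance of one homogeneous, non-dispersive material. It therefore gives the same mean-field CSD equation. A flat spectrum, even in all directions and at all frequencies, does not prove that any two constituents share a relaxation time.

We do not suggest that brain tissue has this geometry. For phases with distinct times that meet along ordinary surfaces and curves, Theorem 2(b) confirms the expectation of [1]. Our medium also lies outside the class of $C^2$ fields considered there.

However, ordinary geometry guarantees no minimum amount of dispersion. Approximate our partition by one made of finitely many cubes, differing from it on a set $F$. The energy estimate for Eq. (4) shows that the field changes by at most $C\|\nabla u_0\|_{L^2(F)}$ in $L^2$, with $C$ independent of $\omega$. By Eq. (5), the dispersion tends to zero uniformly in frequency as $|F|\to0$, while the volume fractions tend to positive limits.

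We have not estimated $C_*$, and the value given by the proof is very large. The exact set of admissible pairs $(a,b)$ remains to be found. In particular, we have not decided the case of large $K$.

## APPENDIX

### 1. Joining two solutions

Let $\Sigma=\{1\le|x|\le2\}$. Consider a smooth state $(A,U)$ on $\Sigma$ with three currents $j_i=A\nabla u_i$. Call it *balanced* if, on concentric spheres,

$$\oint j_i\cdot n=0,\qquad\oint(u_kj_i-u_ij_k)\cdot n=0.$$

By Green's identity, this holds whenever the state extends to the ball.

**Lemma 6.** *Fix a constant $A_0>0$. Consider two balanced states that are sufficiently close to $(A_0,x)$ in $C^1\times C^2$, at mutual distance $\delta$. There is a smooth state equal to the first near $|x|=1$ and to the second near $|x|=2$. Its tensor and gradients are within $C\delta$ of those of the first, where $C$ depends only on $A_0$.*

*Proof.* We use the standard right inverse $\mathcal D$ of the divergence. It takes smooth functions of zero integral, supported in a given compact part of the open shell, to smooth vector fields supported in a larger compact part. It is bounded in $C^1$. One obtains it by a partition of unity and by integrating one variable at a time.

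Mark the second state with primes. Let $\zeta$ be a radial cutoff equal to 0 near $|x|=1$ and to 1 near $|x|=2$. Put

$$\tilde u_i=u_i+\zeta(u_i'-u_i),\qquad J_i=j_i+\zeta(j_i'-j_i)-\mathcal D\big(\nabla\zeta\cdot(j_i'-j_i)\big).$$

The first balance condition permits the use of $\mathcal D$, and $\nabla\cdot J_i=0$.

It remains to make the tensor symmetric, which we do as in the Belinfante–Rosenfeld construction. With $\epsilon$ the Levi-Civita symbol, put

$$Q_\alpha=\sum_{i,k}\epsilon_{\alpha ik}\nabla\tilde u_k\cdot J_i.$$

These functions are compactly supported and are $O(\delta)$ in $C^1$. Their integrals vanish by the second balance condition.

Let $c_1=\nabla\tilde u_2\times\nabla\tilde u_3$, and define $c_2,c_3$ cyclically. Expand $\mathcal DQ_\alpha=\sum_nz_{n\alpha}c_n$, and set

$$h=z-\tfrac12(\operatorname{tr}z)I,\qquad\tilde J_i=J_i+\sum_l\nabla h_{il}\times\nabla\tilde u_l.$$

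The added currents are compactly supported, divergence-free and $O(\delta)$. They change $Q_\alpha$ by

$$\nabla\cdot\Big((\operatorname{tr}h)c_\alpha-\sum_nh_{n\alpha}c_n\Big)=-Q_\alpha.$$

Hence the tensor defined by $\tilde A\nabla\tilde u_i=\tilde J_i$ is symmetric, and it has the stated properties. ∎

*Proof of Lemma 1.* Let $x_0$ be a point of the given open subset. Taking affine combinations of the potentials, assume $U(x_0)=0$ and $DU(x_0)=I$. When the ball $B(x_0,2r)$ is rescaled to radius 2, the state is within $O(r)$ of $(A(x_0),x)$.

For small $r$, Lemma 6 gives a replacement on this ball that is uniform on $B(x_0,r)$. On the remaining shell it is smooth, with tensor in $\mathcal O$ and nonzero Jacobian. Cover almost all of $O$ by disjoint balls of this type, and repeat in the shells. Each round leaves $7/8$ of the remaining volume, so the limit principle applies. ∎

### 2. A potential that vanishes at finite distance

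We need a version of the Pliś–Miller example [8,9], and include its derivation. Similar transfers between modes appear in [7,13].

**Lemma 7.** *There are $T_*>0$ and a bounded, uniformly positive, symmetric $2\times2$ matrix $B(x,y,t)$, smooth for $0\le t<T_*$ and $2\pi$-periodic in $x,y$, with the following property. The equation*

$$w_{tt}+\nabla_{x,y}\cdot(B\nabla_{x,y}w)=0$$

*has a smooth solution, periodic in $x,y$, which equals $e^{-t}\cos x$ near $t=0$. Its gradient is nonzero almost everywhere, and $w,\nabla w\to0$ uniformly as $t\to T_*$.*

*Proof.* Use the coordinates $X=x$, $Y=2y$. Direct differentiation shows that

$$H_s=\begin{pmatrix}2s\sin^2Y-\cos X\cos Y&-2\sin X\sin Y\\-2\sin X\sin Y&0\end{pmatrix}$$

satisfies $\nabla\cdot H_s\nabla(\cos X+s\cos Y)=\cos Y$.

Let $\zeta$ be a translate of a fixed cutoff, equal to 1 for $t\le T-1$ and to 0 for $t\ge T-\frac12$. On $[-T,T]$ put

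$$w=f\cos X+g\cos Y,\qquad f=\zeta(t)e^{-t},\quad g=\zeta(-t)e^{-t/2}.$$

For the matrix $\operatorname{diag}(1,\frac14)$, the residual is $(f''-f)\cos X+(g''-g/4)\cos Y$. It vanishes except on the two end intervals of length 1.

On the first interval, cancel it by adding $-f^{-1}(g''-g/4)H_{g/f}$ to the matrix. On the last, do the same with the two modes exchanged. Both corrections are $O(e^{-T/2})$, so ellipticity holds for large $T$.

Beyond $T$, continue with $w=g\cos Y$ and $g'=-kg$, where $k(t)$ increases slowly from $1/2$ to $2$. This requires only $B_{YY}=k^2-k'>0$. Near $-T$ the entry $B_{YY}$ is free. In the coordinates $x,y$, we can therefore arrange $B=I$ near both ends.

This block converts $e^{-t}\cos x$ into a multiple of $e^{-2t}\cos2y$, and reduces the amplitude by a factor greater than 4. Follow it by its image under $(x,y,t)\mapsto(2y,2x,2t)$, with matching amplitude, and repeat. The lengths are summable, and the amplitudes and gradients decay geometrically. ∎

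### 3. Construction of the ring

We prove Lemma 4. Let $\rho=1/N$, with $N$ a large integer. Below, $C$ and $c'$ denote positive constants independent of $\rho$ and of $\Lambda\ge1$.

*The sheath.* Near the unit circle use the coordinates

$$x_1+ix_2=\sqrt{1+2\xi}\,e^{i\varphi},\qquad x_3=r\cos\vartheta,\quad\xi=r\sin\vartheta.$$

The coordinates $(\xi,x_3,\varphi)$ preserve volume. In them, the tensor $I$ becomes $\operatorname{diag}(1+2\xi,\,1,\,(1+2\xi)^{-1})$. Let $A_\flat$ be the tensor that becomes the identity matrix in these coordinates. In the tube $r<\sqrt\rho$ we have $A_\flat=I+O(\sqrt\rho)$, and $A_\flat$ gives the potential $x_3$ exactly the same current as $I$ does.

Define $A$ in four regions.

- Outside the tube, $A=I$.
- For $\rho<r<\sqrt\rho$, $A=\beta A_\flat$, with $\beta$ chosen below.
- For $r=\rho e^{-t}$ with $0<t<T_*$, put $y=N\varphi$. Let $A$ be the tensor with energy form
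$$k\big(v_t^2+B(\vartheta,y,t)\nabla_{\vartheta,y}v\cdot\nabla_{\vartheta,y}v\big)\,dt\,d\vartheta\,d\varphi.$$
The form of $A_\flat$ is $(v_t^2+v_\vartheta^2+e^{-2t}v_y^2)\,dt\,d\vartheta\,d\varphi$. So a fixed small $k\in(0,1)$ gives $c'A_\flat\le A\le A_\flat$.
- In $R=\{r<\rho e^{-T_*}\}$, $A=\Lambda I$.

By the intermediate value theorem, there are $\nu\in(0,1)$ and $\beta=1+O(\rho)$ with

$$\beta\,\frac{1-\nu}{1+\nu}=k,\qquad\beta\,\frac{1-\nu\rho}{1+\nu\rho}=1.$$

In the four regions, let $u_3$ be respectively

$$x_3,\qquad\frac{r+\nu\rho^2/r}{1+\nu\rho}\cos\vartheta,\qquad\frac{\rho(1+\nu)}{1+\nu\rho}\,w(\vartheta,y,t),\qquad0.$$

The potential and the normal current are continuous, so $\nabla\cdot A\nabla u_3=0$ in $\mathbb R^3$. Outside $R$ we have $c'\le A\le1+C\sqrt\rho$.

*The other two potentials.* For $i=1,2$, let $u_i=x_i+v_i$ solve the same equation, with $v_i\in L^6$ and $\nabla v_i\in L^2$. The polarizability matrix

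$$p_{il}=\frac1{4\pi}\int e_l\cdot(A-I)\nabla u_i$$

is symmetric and invariant under rotation by $2\pi/N$. Its third row vanishes, because $u_3-x_3$ has compact support. It therefore equals $\operatorname{diag}(p,p,0)$, where

$$4\pi p=\min_{u=x_1+v}\int\big(A\nabla u\cdot\nabla u-2\partial_1u+1\big).$$

A fixed trial function with $u=0$ on $|x|\le2$ gives $p\le C$. The integrand equals $|\nabla v|^2$ outside the tube. Inside the tube, whose volume is $O(\rho)$, it is at least $\frac12A\nabla u\cdot\nabla u-C$. Consequently

$$\int|\nabla v_1|^2+\Lambda\int_R|\nabla u_1|^2\le C(p+C\rho)\le C.\tag{12}$$

Now choose $\Lambda$ large, depending on $\rho$. By Eq. (12) and Poincaré's inequality, $u_1$ is then as close to a constant on $R$ as we wish, in mean square. The variance of $x_1$ on $R$ is close to $1/2$, so the mean of $v_1^2$ on $R$ is at least $1/4$.

In a meridian plane, the mean of $v^2$ on the disc $r<\rho e^{-T_*}$ is at most $C\log(1/\rho)\|v\|^2_{H^1(r<1/4)}$. Integrating in $\varphi$ and using Sobolev's inequality gives $1/4\le C\log(1/\rho)\int|\nabla v_1|^2$. With Eq. (12), for small $\rho$,

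$$p\ge\frac{c'}{\log(1/\rho)}.\tag{13}$$

The $v_i$ are harmonic for $|x|>2$, with bounded energy and no net flux. Rescale lengths and potentials by $1/L$, where $L=\rho^{-1/8}$. The multipole expansion gives, in $C^2(\Sigma)$,

$$U=U^0+O(L^{-4}),\qquad U^0=x-\frac p{L^3}\,\frac{(x_1,x_2,0)}{|x|^3}.\tag{14}$$

*Independence of the gradients.* Let $\mathcal X$ be the space of $H^1$ solutions in $|x|<3$. Let $x_0\notin\bar R$ be a point of this ball near which $A$ is smooth. We claim that $v\mapsto\nabla v(x_0)$ maps $\mathcal X$ onto $\mathbb R^3$.

Otherwise, some $n\neq0$ is orthogonal to its range. Let $G$ solve $\nabla\cdot A\nabla G=n\cdot\nabla\delta_{x_0}$ with zero boundary values. By Green's identity, its boundary flux also vanishes. Outside $\bar R$, the tensor $A$ is smooth up to each side of two smooth interfaces. Unique continuation from the outer boundary therefore makes $G$ vanish in a punctured neighborhood of $x_0$. This contradicts its dipole singularity.

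Take a sequence $(\psi_l)$ dense in the unit ball of $\mathcal X$. Add $\sum_l2^{-l}t_{il}\psi_l$ to $u_i$ for $i=1,2$, where the $t_{il}$ are independent and uniform on $[-\delta,\delta]$.

If $\nabla u_3(x_0)\ne0$, there are $l,l'$ with $\det(\nabla\psi_l,\nabla\psi_{l'},\nabla u_3)(x_0)\ne0$. For any values of the other parameters, $\det DU(x_0)$ is then a nonzero polynomial in $t_{1l},t_{2l'}$. So it vanishes with probability zero. By Fubini's theorem, some choice gives $\det DU\neq0$ almost everywhere outside $R$. For small $\delta$, Eq. (14) is preserved.

*Closing the ball.* Both $(I,U)$ and $(I,U^0)$ are balanced on $\Sigma$. The first extends to the ball, and the components of the second are multiples of $x_i$ on each sphere. Lemma 6 joins them with a nonzero Jacobian and a tensor $I+O(L^{-4})=I+O(\sqrt\rho)$.

Put $q=p/(8L^3)$. On $|x|=2$, the first two potentials are now $(1-q)x_i$, with normal currents $(1+2q)n_i$. The third is $x_3$, with normal current $n_3$. Dividing the first two by $1-q$ gives a replacement of $(\operatorname{diag}(\lambda,\lambda,1),x)$ with

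$$\lambda=\frac{1+2q}{1-q},\qquad\eta=C\sqrt\rho.$$

By Eq. (13), $\lambda-1\ge c'\rho^{3/8}/\log(1/\rho)$, while $\lambda\to1$ as $\rho\to0$. Thus $\eta=o(\lambda-1)$, and Eq. (10) holds for large $N$. ∎

## References

[1] C. Bédard and A. Destexhe, A generalized theory for current-source density analysis in brain tissue, arXiv:1101.1094 (2011).

[2] C. Bédard and A. Destexhe, Kramers–Kronig relations and the properties of conductivity and permittivity in heterogeneous media, arXiv:1801.00461 (2018).

[3] E. Sanchez-Palencia, *Non-Homogeneous Media and Vibration Theory* (Springer, 1980).

[4] G. W. Milton, *The Theory of Composites* (Cambridge University Press, 2002).

[5] L. Tartar, Estimations fines des coefficients homogénéisés, in *Ennio De Giorgi Colloquium* (Pitman, 1985).

[6] M. Briane, G. W. Milton and A. Treibergs, Which electric fields are realizable in conducting materials?, arXiv:1301.1613 (2013).

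[7] OpenAI, Nonuniqueness for bounded measurable scalar conductivities in three dimensions, preprint (23 September 2026), github.com/openai/math.

[8] A. Pliś, Bull. Acad. Polon. Sci. **11**, 95 (1963).

[9] K. Miller, Arch. Ration. Mech. Anal. **54**, 105 (1974).

[10] G. Crippa, N. Gusev, S. Spirito and E. Wiedemann, Failure of the chain rule for the divergence of bounded vector fields, Ann. Sc. Norm. Super. Pisa **17** (2017).

[11] G. Alessandrini and V. Nesi, Univalent σ-harmonic mappings, Arch. Ration. Mech. Anal. **158**, 155 (2001).

[12] S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. Math. **157**, 715 (2003).

[13] S. Krymskii, A. Logunov and F. Pagano, Eigenfunctions with double exponential rate of localization, preprint (2025).
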